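\documentclass[11pt]{article}
\usepackage{times,amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}

\title{Characterizing the Feller Processes for Which Threshold Harvesting Is Optimal under Every Single-Peaked Yield}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study the discounted harvesting of a conservative Feller process on the half-line. The controller may lower the state at any time, and earns a bounded continuous yield that first rises and then falls with the state. We prove that threshold policies are optimal for every such yield and every discount rate if and only if the process is stochastically monotone and has no negative jumps. The equivalence holds both with and without a fixed cost per harvest. Without a fixed cost, the value function is the resolvent of the uncontrolled process applied to the yield frozen above the barrier, and the barrier is the first root of a scalar equation. We then solve the dividend problem for jump diffusions with upward, order-preserving jumps and Lipschitz state-dependent coefficients, under a regularity condition at zero. If the mean growth net of discounting is single-peaked and eventually negative, it is optimal to pay dividends above one level and to liquidate below another.
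\end{abstract}

\noindent{\small Key words: Harvesting, optimal dividends, singular control, impulse control, optimal stopping, Feller processes, stochastic monotonicity, jump diffusions.\\
Mathematics Subject Classification (2020): Primary: 93E20, Secondary: 60J25, 60G40, 49N25.}

\section{Introduction}

Start-up companies and R\&D projects gain much of their value in sudden breakthroughs, and are therefore modeled by processes with upward jumps. Bayraktar and Egami \cite{BE} propose the dynamics
\begin{equation}\label{eq:BE}
dX^0_t=\mu(X^0_t)dt+\sigma(X^0_t)dW_t+\int_0^\infty y\,N(dt,dy),
\end{equation}
in which $W$ is a Brownian motion and $N$ is a Poisson random measure. In their ``harvesting problem'' the investor maximizes the expected dividends until ruin, discounted at rate $\alpha>0$. They prove that a barrier policy is optimal when $\mu$ and $\sigma$ are constant and the jump sizes are exponential. A company behaves differently at different stages of its life, so one would like to solve (\ref{eq:BE}) as it stands. One would also like to know which features of a model are responsible for the optimality of a threshold.

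Let $m(x)$ be the mean growth rate of the company at $x$, jumps included. Integration by parts turns the dividend objective into the initial capital plus the discounted integral of the \emph{yield} $\theta(x)=m(x)-\alpha x$ along the controlled path, up to ruin. Other yields arise when the price of the harvest depends on the state, or when the company earns a running profit. In every case the investor collects a running reward and is free to lower the state.

For diffusions, barriers are known to be optimal when the yield is decreasing (Shreve et al.\ \cite{SLG}) and, more generally, when it is single-peaked (Alvarez \cite{Alvarez}). See Alvarez and Lempa \cite{AL} for impulse control, and Saarinen \cite{Saarinen} for an exact criterion and for examples in which barriers fail. These results rest on ordinary differential equations. With upward jumps, Bayraktar et al.\ \cite{BKY1,BKY2} use scale functions to treat spectrally positive L\'evy processes and a linear yield, without and with a fixed cost. Marciniak and Palmowski \cite{MP} allow a state-dependent drift, but require $\sigma=0$ and a decreasing yield. In inventory theory, $(s,S)$ policies are optimal for single-peaked rewards and independent nonnegative demands in discrete time (Veinott \cite{Veinott}, Zheng \cite{Zheng}). There are continuous-time results for piecewise deterministic and L\'evy demand \cite{BJ,Yamazaki}. Christensen and Salminen \cite{CS} work with general Hunt processes, but they fix the restart point and assume that the reward is an expected supremum of a suitable form. With downward jumps, barriers are optimal for some claim distributions and not for others \cite{AM,Loeffen}.

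We determine exactly how far the theory of single-peaked yields extends. For a conservative Feller process on $[0,\infty)$, threshold policies are optimal for all discount rates and all bounded continuous single-peaked yields \emph{if and only if the process is stochastically monotone and has no negative jumps} (Theorem~\ref{thm:main}). This holds with or without a fixed cost, and nothing is assumed about the form of the generator. The necessity of the condition concerns all yields together; for one particular yield a barrier may be optimal in spite of negative jumps, as in \cite{Loeffen}. Under the condition, and without a fixed cost, the value function is
\[
V_0(x)=\E^x\left[\int_0^\infty e^{-\alpha t}\theta(X^0_t\wedge b^*)\,dt\right].
\]
The barrier $b^*$ is the first level $b$, at or beyond the peak of $\theta$, for which $\E^b[\theta(X^0_{\mathbf e}\wedge b)]=\theta(b)$. Here $\mathbf e$ is an independent exponential time of rate $\alpha$, and $b^*=\infty$ if there is no such level. Only the uncontrolled process appears in these formulas.

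We use this to solve the dividend problem for a class of equations that contains (\ref{eq:BE}) with Lipschitz coefficients and any jump distribution of finite mean (Theorem~\ref{thm:sde}). We assume that $m(x)-\alpha x$ is single-peaked and eventually negative, and that the process is regular at zero in a sense that holds whenever $\sigma(0)\neq0$. The optimal policy pays dividends above one level and liquidates below another. To our knowledge this is the first such result with state-dependent drift, state-dependent volatility and upward jumps together.

The proofs use no differentiability of the value function. Monotonicity rules out harvesting below the peak of the yield, and the absence of negative jumps makes the harvesting region above the peak a half-line. The idea of treating the two sides of the peak separately comes from \cite{Veinott,Zheng}. The converse is obtained by letting the discount rate tend to infinity, which isolates the effect of a single jump.

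The paper is organized as follows. Section 2 solves the harvesting problem for a Feller process, first without and then with a fixed cost. Section 3 proves the converse. Section 4 treats the dividend problem for jump diffusions, and Section 5 concludes.

\section{The Harvesting Problem}\label{sec:harvest}

\subsection{Problem Description}

Let $X^0$ be a conservative Feller process on $[0,\infty)$ with c\`adl\`ag paths. That is, its semigroup $(P_t)$ is strongly continuous on the space $C_0$ of continuous functions vanishing at infinity, and $P_t1=1$. Then $P_t$ and the resolvent $R_\alpha=\int_0^\infty e^{-\alpha t}P_t\,dt$ also preserve the space $C_b$ of bounded continuous functions. We write
\[
T_z^+\triangleq\inf\{t\ge0: X^0_t\ge z\},\qquad T_z^-\triangleq\inf\{t\ge0: X^0_t\le z\}.
\]
The condition we shall study is the following.
\begin{enumerate}
\item[(M)] The paths of $X^0$ have no negative jumps, almost surely under every $\PP^x$. Moreover $P_tf$ is nondecreasing for every $t\ge0$ and every nondecreasing $f\in C_b$.
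\end{enumerate}
It holds for Feller processes with continuous paths, for conservative continuous-state branching processes with immigration, and for the jump diffusions of Section~\ref{sec:sde}.

A \emph{single-peaked yield} is a function $\theta\in C_b$ that is nondecreasing on $[0,x^*)$ and nonincreasing on $[x^*,\infty)$ for some $x^*\in[0,\infty]$. We fix one such $x^*$.

A policy $\pi$ consists of stopping times $\tau_1\le\tau_2\le\cdots$ increasing to infinity, and of $\F_{\tau_n}$-measurable levels $\xi_n\ge0$. The level $\xi_n$ may not exceed the state reached at time $\tau_n$. The controlled process $X$ restarts from $\xi_n$ and runs as $X^0$ until $\tau_{n+1}$; see \cite{Robin,Christensen} for the construction. We take $X$ right-continuous, so $X_t$ is the state after any harvest at time $t$. For a fixed cost $K\ge0$ let
\begin{equation}
J^\pi_K(x)\triangleq\E^x\left[\int_0^\infty e^{-\alpha t}\theta(X_t)dt-K\sum_n e^{-\alpha\tau_n}\right],\qquad V_K(x)\triangleq\sup_\pi J^\pi_K(x).
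\end{equation}

For $0\le S<u\le\infty$, the \emph{$(S,u)$ policy} moves the state to $S$ whenever it is in $[u,\infty)$. For $u=\infty$ it never intervenes. Its harvest times tend to infinity, because the gaps between them are positive, independent and identically distributed. When $K=0$, we say that \emph{the barrier $b\in[0,\infty]$ is optimal} if the payoffs of the $(b,b+\varepsilon)$ policies converge pointwise to $V_0$ as $\varepsilon\downarrow0$. For $b=\infty$ this means that never intervening is optimal. In Section~\ref{sec:sde} the limit of these policies is the usual reflection at $b$.

For $K=0$ we also consider the problem in which the investor may exit at a stopping time $\zeta\le\infty$:
\begin{equation}
\hat V(x)\triangleq\sup_{\pi,\zeta}\E^x\left[\int_0^\zeta e^{-\alpha t}\theta(X_t)dt\right].
\end{equation}

\subsection{Verification Lemma}

For $f,k\in C_b$ define
\[
\bar f(x)\triangleq\max_{[0,x]}f,\qquad M^{f,k}_t\triangleq e^{-\alpha t}f(X^0_t)+\int_0^te^{-\alpha s}k(X^0_s)ds,\quad t\in[0,\infty].
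\]
Martingale properties are meant under every $\PP^x$. We use the following standard result on the optimal stopping of Feller processes \cite{Robin,Zabczyk,PS}.
\begin{enumerate}
\item[(OS)] For $g,k\in C_b$, the function $w(x)=\sup_{\zeta\le\infty}\E^x[M^{g,k}_\zeta]$ is in $C_b$, and $M^{w,k}$ is a supermartingale. Stopped at the first entrance of $X^0$ into $\{w=g\}$, it is a martingale, and this entrance time is optimal.
\end{enumerate}
We also use that, by right-continuity,
\begin{equation}\label{eq:small}
\lim_{t\downarrow0}\frac1t\,\E^x\left[\int_0^{t\wedge\rho}e^{-\alpha s}k(X^0_s)ds\right]=k(x)\qquad\text{if }\PP^x(\rho>0)=1.
\end{equation}

\begin{lemma}\label{lem:ver}
Let $v,k\in C_b$ and $K\ge0$. Suppose that $M^{v,k}$ is a supermartingale and $v\ge\bar v-K$. Then, for every policy and every stopping time $\rho\le\infty$,
\begin{equation}\label{eq:ver}
v(x)\ge\E^x\left[\int_0^\rho e^{-\alpha t}k(X_t)dt-K\sum_{\tau_n\le\rho}e^{-\alpha\tau_n}+e^{-\alpha\rho}v(X_\rho)\right].
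\end{equation}
Suppose also that $M^{v,k}$, stopped at the first entrance into a closed set $\Gamma$, is a martingale. Then equality holds whenever $X_t\notin\Gamma$ for $t<\rho$ and each harvest up to time $\rho$ raises $v(X)$ by exactly $K$.
\end{lemma}

\begin{proof}
Apply optional sampling between $\tau_n\wedge\rho$ and $\tau_{n+1}\wedge\rho$, with $\tau_0=0$, and note that a harvest raises $v(X)$ by at most $K$. Sum over the first $n$ intervals and let $n\to\infty$. Monotone convergence applies to the costs and bounded convergence to the other terms. Under the additional hypotheses every step is an equality.
\end{proof}

\begin{lemma}\label{lem:min}
Assume (M), and let $v,k\in C_b$ be such that $M^{v,k}$ is a supermartingale. If $y<x$ and $v\ge v(x)$ on $[y,\infty)$, then $k(x)\le\alpha v(x)$.
\end{lemma}

\begin{proof}
Start at $x$ and put $\rho=t\wedge T_y^-$. There are no negative jumps, so $X^0_\rho\ge y$ and $v(X^0_\rho)\ge v(x)$. Optional sampling gives $\E^x[\int_0^\rho e^{-\alpha s}(k(X^0_s)-\alpha v(x))ds]\le0$. Now use (\ref{eq:small}).
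\end{proof}

\subsection{Harvesting and Exit without a Fixed Cost}\label{sec:K0}

\subsubsection{Construction of a Candidate Solution}

We freeze the yield above a level $b\in[0,\infty]$ and stop the uncontrolled process optimally:
\begin{equation}\label{eq:Fb}
\theta_b(x)\triangleq\theta(x\wedge b),\qquad F_b(x)\triangleq\sup_\zeta\E^x\left[\int_0^\zeta e^{-\alpha t}\theta_b(X^0_t)dt\right].
\end{equation}
By (OS), $F_b\in C_b$. The map $b\mapsto\theta_b$ is continuous from $[0,\infty]$ to $C_b$ with the uniform norm, and hence so is $b\mapsto F_b$. The candidate barrier is
\begin{equation}\label{eq:bstar}
b^*\triangleq\inf\{b\in[x^*,\infty):\ \alpha F_b(b)\ge\theta(b)\},\qquad\inf\emptyset=\infty.
\end{equation}

\begin{lemma}\label{lem:above}
Assume (M). If $b<\infty$ and $\theta(b)\ge0$, then
\[
\alpha F_b(x)-\theta(b)=\E^x\big[e^{-\alpha T_b^-}\big]\big(\alpha F_b(b)-\theta(b)\big),\qquad x\ge b.
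\]
\end{lemma}

\begin{proof}
Before $T_b^-$ the frozen yield equals $\theta(b)\ge0$, so replacing $\zeta$ by $\zeta\vee T_b^-$ does not lower the payoff. Since $X^0_{T_b^-}=b$ on $\{T_b^-<\infty\}$, the formula follows from the strong Markov property.
\end{proof}

\begin{lemma}\label{lem:mono}
Assume (M). Let $b<\infty$ and $\theta(b)>0$, and suppose that either $b\le x^*$ or $\alpha F_b(b)<\theta(b)$. Then $F_b$ is nondecreasing.
\end{lemma}

\begin{proof}
Write $F=F_b$. If $b\le x^*$ then $\theta_b\le\theta(b)$, so $\alpha F(b)\le\theta(b)$ in both cases. The function $x\mapsto\E^x[e^{-\alpha T_b^-}]$ is nonincreasing on $[b,\infty)$, because the process visits every intermediate level on its way down. By Lemma~\ref{lem:above}, $F$ is nondecreasing on $[b,\infty)$.

Suppose that $D\triangleq\sup_{y\le x}(F(y)-F(x))>0$. Then the supremum is attained at a pair $y<x\le b$. Since $F\le\bar F\le F+D$ and $\bar F$ is nondecreasing, (M) gives
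\begin{equation}\label{eq:couple}
P_tF(y)\le P_t\bar F(y)\le P_t\bar F(x)\le P_tF(x)+D.
\end{equation}
We have $F(y)>0$, so the entrance time $\zeta$ of $\{F=0\}$ is positive under $\PP^y$. From (OS), the inequality $F\ge0$ and (\ref{eq:small}) we get, as $t\downarrow0$,
\begin{align*}
F(y)&=\E^y[M^{F,\theta_b}_{t\wedge\zeta}]\le t\theta(y)+e^{-\alpha t}P_tF(y)+o(t),\\
F(x)&\ge\E^x[M^{F,\theta_b}_{t}]= t\theta(x)+e^{-\alpha t}P_tF(x)+o(t).
\end{align*}
Subtracting and using (\ref{eq:couple}), we find $\theta(y)-\theta(x)\ge\alpha D>0$. Therefore $x>x^*$, which is impossible if $b\le x^*$.

In the remaining case $x^*<x\le b$, so $\theta(x)\ge\theta(b)$. By the maximality of the pair $(y,x)$, the point $x$ minimizes $F$ on $[y,\infty)$. Lemma~\ref{lem:min} then gives
\[
\theta(x)\le\alpha F(x)\le\alpha F(b)<\theta(b),
\]
which is a contradiction.
\end{proof}

\subsubsection{Verification of Optimality}

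If $\theta\le0$ it is optimal to exit at once, so we assume that $\sup\theta>0$.

\begin{proposition}\label{prop:exit}
Assume (M), and let $\theta$ be single-peaked with $\sup\theta>0$. Then $\hat V=F_{b^*}$, and this function is nondecreasing. If $b^*<\infty$, it equals $\theta(b^*)/\alpha$ on $[b^*,\infty)$.

Let the investor exit on first entering the lower interval $\{F_{b^*}=0\}$, which may be empty. If $b^*=\infty$, this rule with no harvesting is optimal. If $b^*<\infty$, this rule with the $(b^*,b^*+\varepsilon)$ policy falls short of $\hat V$ by at most $(\theta(b^*)-\theta(b^*+\varepsilon))/\alpha$.
\end{proposition}

\begin{proof}
Put $F=F_{b^*}$. We first show that $F$ is nondecreasing. If $b^*=x^*<\infty$, Lemma~\ref{lem:mono} applies directly. If $b^*>x^*$, it applies to each $b\in[x^*,b^*)$, since there $\theta(b)>\alpha F_b(b)\ge0$, and we let $b\uparrow b^*$. If $x^*=\infty$, it applies to all large $b$, and we let $b\to\infty$.

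Suppose that $b^*<\infty$. The continuous function $b\mapsto\alpha F_b(b)-\theta(b)$ is nonpositive at $x^*$, so it vanishes at $b^*$. In particular $\theta(b^*)\ge0$, and Lemma~\ref{lem:above} shows that $F=\theta(b^*)/\alpha$ on $[b^*,\infty)$.

We have $F=\bar F\ge0$ and $\theta_{b^*}\ge\theta$. Lemma~\ref{lem:ver}, with $k=\theta_{b^*}$ and $K=0$, gives $F\ge\hat V$. Under the policy in the statement, harvests do not change $F(X)$. The equality case of that lemma, with $\Gamma=\{F=0\}$, gives
\[
F(x)=\E^x\left[\int_0^\zeta e^{-\alpha t}\theta_{b^*}(X_t)dt\right].
\]
If $b^*=\infty$, this is the payoff of the policy. Otherwise $X<b^*+\varepsilon$, so $\theta_{b^*}(X_t)-\theta(X_t)\le\theta(b^*)-\theta(b^*+\varepsilon)$.
\end{proof}

\begin{corollary}\label{cor:barrier}
Assume (M), and let $\theta$ be single-peaked. In the problem without exit and with $K=0$, the barrier
\[
b^*=\inf\{b\in[x^*,\infty):\ \alpha R_\alpha\theta_b(b)\ge\theta(b)\}
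\]
is optimal and $V_0=R_\alpha\theta_{b^*}$. This function is nondecreasing, and it equals $\theta(b^*)/\alpha$ on $[b^*,\infty)$ if $b^*<\infty$.
\end{corollary}

\begin{proof}
Adding a constant to $\theta$ does not affect the statement, so we may assume that $\inf\theta>0$. Then exit is never used, $F_b=R_\alpha\theta_b>0$, and Proposition~\ref{prop:exit} applies.
\end{proof}

\subsection{Harvesting with a Fixed Cost}

\subsubsection{Construction of a Candidate Solution}

Let $K>0$. After subtracting a constant we may assume that $\theta\le0$. Define
\[
\T f(x)\triangleq\sup_\zeta\E^x\big[M_\zeta^{\bar f-K,\,\theta}\big],\qquad f_0\triangleq R_\alpha\theta,\qquad f_{n+1}\triangleq\T f_n.
\]
The operator $\T$ maps $C_b$ into itself by (OS). It is monotone, convex and nonexpansive in the uniform norm. The next lemma is classical, and we include the short argument of Hanouzet and Joly \cite{HJ}.

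\begin{lemma}
The functions $f_n$ converge uniformly to a function $v\in C_b$ with $v=\T v$.
\end{lemma}

\begin{proof}
Taking $\zeta=\infty$ shows that $f_0\le f_1$, and so $f_0\le f_n\le f_{n+1}\le0$. Choose $c\in(0,1)$ with $c\|f_0\|\le K$. Then $\theta\le c\theta$ and $-K\le cf_0$, which gives $\T0\le cf_0\le cf_n$ for all $n$. Put $s_n=(1-c)^n$. The inequality $f_{n+1}\le(1-s_n)f_n$ holds for $n=0$. If it holds for $n$, then by monotonicity and convexity
\[
f_{n+2}\le(1-s_n)f_{n+1}+s_n\T0\le(1-s_{n+1})f_{n+1}.
\]
Hence $0\le f_{n+1}-f_n\le s_n\|f_0\|$ for all $n$.
\end{proof}

By (OS), $v\ge\bar v-K$ and $M^{v,\theta}$ is a supermartingale. It is a martingale up to the first entrance into the closed set
\[
\Gamma\triangleq\{v=\bar v-K\}.
\]
We locate $\Gamma$ by means of an estimate of Lewy--Stampacchia type \cite{LS}, which monotonicity allows us to carry through the iteration.

\begin{lemma}\label{lem:LS}
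Assume (M). Then $\bar\theta-\theta\ge\alpha K$ on $\Gamma$. In particular $\Gamma\subset(x^*,\infty)$.
\end{lemma}

\begin{proof}
Let $\mathcal C$ be the set of $f\in C_b$ with $f(x)\le\E^x[M_t^{f,\bar\theta}]$ for all $x$ and $t$. Equivalently, $M^{f,\bar\theta}$ is a submartingale. This set is closed under uniform limits, and it contains $f_0$ because $\theta\le\bar\theta$.

Let $f\in\mathcal C$. Since $\bar f$ and $\bar\theta$ are nondecreasing, (M) gives
\[
f(y)\le\E^y[M_t^{\bar f,\bar\theta}]\le\E^x[M_t^{\bar f,\bar\theta}],\qquad y\le x.
\]
Thus $\bar f\in\mathcal C$, and $g=\bar f-K$ satisfies
\begin{equation}\label{eq:sub}
g(x)\le\E^x[M_t^{g,\bar\theta}]-K(1-e^{-\alpha t}).
\end{equation}
In particular $g\in\mathcal C$. Let $w=\T f\ge g$ and let $\zeta$ be a stopping time. On $\{\zeta<t\}$ we have
\[
M_\zeta^{g,\theta}\le M_\zeta^{g,\bar\theta}\le\E^x[M_t^{g,\bar\theta}\mid\F_\zeta]\le\E^x[M_t^{w,\bar\theta}\mid\F_\zeta].
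\]
On $\{\zeta\ge t\}$, the supermartingale property of $M^{w,\theta}$ gives
\[
\E^x[M_\zeta^{g,\theta}\mid\F_t]\le M_t^{w,\theta}\le M_t^{w,\bar\theta}.
\]
Taking expectations and then the supremum over $\zeta$ shows that $w\in\mathcal C$. It follows that $v\in\mathcal C$, so (\ref{eq:sub}) holds for $g=\bar v-K$.

If $x\in\Gamma$, then also $g(x)=v(x)\ge\E^x[M_t^{v,\theta}]\ge\E^x[M_t^{g,\theta}]$. Comparing with (\ref{eq:sub}) we obtain
\[
K(1-e^{-\alpha t})\le\E^x\left[\int_0^te^{-\alpha s}(\bar\theta-\theta)(X^0_s)ds\right].
\]
Divide by $t$ and use (\ref{eq:small}).
\end{proof}

\subsubsection{Verification of Optimality}

\begin{proposition}\label{prop:fixed}
Assume (M), let $\theta$ be single-peaked and let $K>0$. Then $V_K=v$. Either $\Gamma$ is empty and never intervening is optimal, or $\Gamma=[u,\infty)$ for some $u>x^*$. In the second case the $(S,u)$ policy is optimal for all initial states, where $S$ is any maximizer of $v$ on $[0,u]$.
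\end{proposition}

\begin{proof}
Lemma~\ref{lem:ver} gives $v\ge V_K$. If $\Gamma$ is empty, then $v=R_\alpha\theta$ and we are done. Otherwise let $u=\min\Gamma$, which exceeds $x^*$ by Lemma~\ref{lem:LS}. Put $c=v(u)=v(S)-K$. Then $S<u$, and $v\ge\bar v-K\ge c$ on $[S,\infty)$. Lemma~\ref{lem:min} gives $\theta(u)\le\alpha c$. Since $u>x^*$, we conclude that $\theta\le\alpha c$ on $[u,\infty)$.

Let $\Delta=\sup_{[u,\infty)}(v-c)\ge0$. Then $\bar v-K\le c+(\Delta-K)^+$ everywhere. Start at $x\ge u$ and let $\zeta$ be the entrance time of $\Gamma$. As $u\in\Gamma$ and there are no negative jumps, the process stays in $[u,\infty)$ up to $\zeta$. Therefore
\[
v(x)=\E^x\big[M_\zeta^{\bar v-K,\theta}\big]\le c+(\Delta-K)^+.
\]
This says that $\Delta\le(\Delta-K)^+$, so $\Delta=0$. Hence $v=c=\bar v-K$ on $[u,\infty)$, and $\Gamma=[u,\infty)$. Every harvest of the $(S,u)$ policy raises $v(X)$ by exactly $K$, and the equality case of Lemma~\ref{lem:ver} applies with $\rho=\infty$.
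\end{proof}

\section{The Converse Problem}\label{sec:converse}

We now drop (M), and suppose instead that $X^0$ has the following property.
\begin{enumerate}
\item[(T)] For every $\alpha>0$ and every single-peaked $\theta$, there are $(S_n,u_n)$ policies and costs $K_n\ge0$ whose payoffs $J_n$ converge pointwise to $V_0$.
\end{enumerate}
Passing to a subsequence, we may assume that $u_n\to b\in[0,\infty]$. The function $J_n$ is constant on $[u_n,\infty)$, it is at most $V_0$, and its policy does not intervene before $T^+_{u_n}$. Letting $n\to\infty$, we see that
\begin{gather}
V_0\text{ is constant on }(b,\infty),\label{eq:T1}\\
V_0(x)\le\E^x\left[\int_0^{T_z^+}e^{-\alpha t}\theta(X^0_t)dt+e^{-\alpha T_z^+}V_0\big(X^0_{T_z^+}\big)\right],\qquad x<z<b.\label{eq:T2}
\end{gather}
Note also that $V_0\ge R_\alpha\theta$, and that $V_0$ is nondecreasing because the state can be lowered for free at time zero.

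\subsection{Necessity of Monotonicity}

\begin{lemma}\label{lem:necmono}
Under (T), $P_tf$ is nondecreasing for every nondecreasing $f\in C_b$.
\end{lemma}

\begin{proof}
Let $\theta\in C_b$ be strictly increasing. If $b$ were finite, the bound $J_n\le\theta(u_n)/\alpha$ would give $V_0\le\theta(b)/\alpha$. However $\theta-\theta(\infty)\in C_0$, so $R_\alpha\theta(x)\to\theta(\infty)/\alpha$ as $x\to\infty$. Hence $b=\infty$. Letting $z\to\infty$ in (\ref{eq:T2}) gives $V_0=R_\alpha\theta$, and so $R_\alpha\theta$ is nondecreasing.

By uniform approximation, $R_\alpha$ preserves the nondecreasing functions in $C_b$ for every $\alpha>0$. The same is then true of $P_t$, since $P_tf=\lim_n(\tfrac ntR_{n/t})^nf$ pointwise.
\end{proof}

\subsection{Necessity of the Absence of Negative Jumps}

Fix $z>0$ and a continuous nonincreasing function $\varphi:[0,\infty)\to[0,1]$ that vanishes on $[z,\infty)$. Put $G_\alpha\triangleq\alpha R_\alpha\varphi$. This function lies in $C_0$, and it is nonincreasing by Lemma~\ref{lem:necmono}. For large $\alpha$, the quantity $\alpha G_\alpha(x)$ measures the rate of jumps from $x$ to below $z$. Such jumps give the investor a reason to hold a high position as protection. The next lemma shows that (T) limits the strength of this motive.

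\begin{lemma}\label{lem:three}
Assume (T), and let $z<x<y<w$. For all sufficiently large $\alpha$,
\begin{equation}\label{eq:three}
G_\alpha(w)\le2\big(G_\alpha(x)-G_\alpha(y)\big).
\end{equation}
\end{lemma}

\begin{proof}
Choose $y'\in(y,w)$ and a continuous nondecreasing $\psi$ that equals $0$ on $[0,x]$ and $1$ on $[y,\infty)$. By right-continuity,
\[
a_\alpha\triangleq\E^y\left[\int_0^{T^+_{y'}}\alpha e^{-\alpha t}\psi(X^0_t)dt\right]-\alpha R_\alpha\psi(x)\longrightarrow1\qquad\text{as }\alpha\to\infty.
\]
Fix $\alpha$ with $a_\alpha\ge1/2$, and let $\delta>2(G_\alpha(x)-G_\alpha(y))$. The yield $\theta=-\varphi-\delta\psi$ is single-peaked. Let $b$ be its level in (\ref{eq:T1})--(\ref{eq:T2}). We have
\begin{equation}\label{eq:sandwich}
-G_\alpha-\delta\alpha R_\alpha\psi\le\alpha V_0\le-G_\alpha.
\end{equation}
The lower bound is the payoff of never intervening. The upper bound is Lemma~\ref{lem:ver}, applied to the nondecreasing function $v=-R_\alpha\varphi$ with $k=-\varphi\ge\theta$.

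Suppose that $b>y'$. By (\ref{eq:T2}), the upper bound in (\ref{eq:sandwich}) and the strong Markov property,
\[
\alpha V_0(y)\le-G_\alpha(y)-\delta\,\E^y\left[\int_0^{T^+_{y'}}\alpha e^{-\alpha t}\psi(X^0_t)dt\right].
\]
On the other hand, $\alpha V_0(y)\ge\alpha V_0(x)\ge-G_\alpha(x)-\delta\alpha R_\alpha\psi(x)$. Together these give $\delta a_\alpha\le G_\alpha(x)-G_\alpha(y)$, contrary to the choice of $\delta$.

Thus $b\le y'$, and $V_0$ is constant on $[w,\infty)$ by (\ref{eq:T1}). Since $G_\alpha$ vanishes at infinity, (\ref{eq:sandwich}) gives
\[
-G_\alpha(w)\ge\alpha V_0(w)=\lim_{w'\to\infty}\alpha V_0(w')\ge-\delta.
\]
Let $\delta$ decrease to $2(G_\alpha(x)-G_\alpha(y))$.
\end{proof}

\begin{lemma}\label{lem:necjump}
Under (T), $X^0$ has no negative jumps.
\end{lemma}

\begin{proof}
Let $Y_0=X^0_0$, and let $Y_1,Y_2,\dots$ be the values of $X^0$ at the arrival times of an independent Poisson process of rate $\alpha$. This is a Markov chain with kernel $\alpha R_\alpha$.

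We first show that $\alpha G_\alpha(x_0)$ stays bounded as $\alpha\to\infty$, for every $x_0>z$. Take $y\in(z,x_0)$ and $t>0$ such that, under $\PP^y$, the process stays in $(z,x_0)$ during $[0,t]$ with probability at least $1/2$. Put $n=\lfloor\alpha t/2\rfloor$. For large $\alpha$, the values $Y_0,\dots,Y_n$ then all lie in $(z,x_0)$ with probability at least $1/4$. From any point of this interval the chain moves into $[0,z)$ with probability at least $G_\alpha(x_0)$, because $G_\alpha$ is nonincreasing. Hence $(1-G_\alpha(x_0))^n\ge1/4$, and so $nG_\alpha(x_0)\le\log4$.

Now let $z<x_0<x_1<\dots<x_k<w$. Summing (\ref{eq:three}) over consecutive pairs gives $kG_\alpha(w)\le2G_\alpha(x_0)$ for large $\alpha$. Since $k$ is arbitrary,
\begin{equation}\label{eq:rate0}
\lim_{\alpha\to\infty}\alpha G_\alpha(w)=0,\qquad w>z.
\end{equation}

Fix $0<z'<z<w$ and $t>0$, and choose $\varphi$ equal to $1$ on $[0,z']$. Let $A$ be the event that $X^0_{s-}>w$ and $X^0_s<z'$ for some $s\in(0,t)$. Let $A_\alpha$ be the event that $Y_j>w$ and $Y_{j+1}<z'$ for some $j\le2\alpha t$. The paths are c\`adl\`ag, so $\PP^x(A\setminus A_\alpha)\to0$ as $\alpha\to\infty$. By the monotonicity of $G_\alpha$ and (\ref{eq:rate0}),
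\[
\PP^x(A_\alpha)\le(2\alpha t+1)G_\alpha(w)\longrightarrow0.
\]
Thus $\PP^x(A)=0$. Take the union over rational $z',z,w$ and $t$.
\end{proof}

\subsection{The Characterization}

\begin{theorem}\label{thm:main}
For a conservative Feller process $X^0$ on $[0,\infty)$, the following are equivalent.
\begin{enumerate}
\item[(a)] $X^0$ is stochastically monotone and has no negative jumps, that is, (M) holds.
\item[(b)] For every $\alpha>0$, every $K>0$ and every bounded continuous single-peaked yield, some $(S,u)$ policy with $u\le\infty$ is optimal for all initial states.
\item[(c)] For every $\alpha>0$ and every bounded continuous single-peaked yield, some barrier $b\le\infty$ is optimal for $K=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:fixed} and Corollary~\ref{cor:barrier}, (a) implies (b) and (c). Statement (c) implies (T) by definition.

If a policy is cut off after $n$ harvests, its payoff for $K=0$ converges to that of the original policy as $n\to\infty$. Its payoff for $K>0$ is lower by at most $nK$. Hence $V_K\uparrow V_0$ as $K\downarrow0$, and so (b) implies (T) as well. Finally, (T) implies (a) by Lemmas~\ref{lem:necmono} and~\ref{lem:necjump}.
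\end{proof}

\section{The Dividend Problem for a Jump Diffusion}\label{sec:sde}

\subsection{Problem Description}

Let $N$ be a Poisson random measure with mean measure $dt\,\nu(dy)$, independent of $W$, and let $\tilde N$ be its compensated version. The value of the company follows
\begin{equation}\label{eq:sde}
dX_t=m(X_t)dt+\sigma(X_t)dW_t+\int\kappa(X_{t-},y)\tilde N(dt,dy)-dZ_t,\qquad X_{0-}=x\ge0.
\end{equation}
A dividend policy $Z$ is adapted, c\`adl\`ag and nondecreasing, with $Z_{0-}=0$. It must satisfy $X_\tau=0$ at the ruin time $\tau\triangleq\inf\{t\ge0:X_t\le0\}$, when this is finite, and it is constant afterwards. The investor seeks
\begin{equation}
V(x)\triangleq\sup_Z\E^x\left[\int_{[0,\tau]}e^{-\alpha t}dZ_t\right].
\end{equation}
We write $X^0$ for the solution with $Z=0$ and $\tau^0$ for its ruin time. We make three assumptions.
\begin{enumerate}
\item[(A1)] The functions $m$ and $\sigma$ are Lipschitz on $\R$. The function $\kappa$ is measurable and nonnegative, $x\mapsto x+\kappa(x,y)$ is nondecreasing, and for some $L<\infty$
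\[
\int(\kappa(x,y)-\kappa(x',y))^2\nu(dy)\le L(x-x')^2,\qquad\int\big(\kappa(0,y)\wedge\kappa(0,y)^2\big)\nu(dy)<\infty.
\]
\item[(A2)] Either $X^0$ started at zero enters $(-\infty,0)$ immediately, almost surely, or $m(0)=\sigma(0)=0$ and $\kappa(0,\cdot)=0$.
\item[(A3)] The yield $\theta(x)\triangleq m(x)-\alpha x$ is nondecreasing on $[0,x^*]$ and nonincreasing on $[x^*,\infty)$ for some finite $x^*$. It is negative for large $x$.
\end{enumerate}
The model (\ref{eq:BE}) has $\kappa(x,y)=y$ and $m=\mu+\int y\,\nu(dy)$. Assumption (A1) also allows the jumps to grow, or to shrink, as the company matures. The first alternative in (A2) holds if $\sigma(0)\ne0$. It also holds if $\nu$ is finite and the drift between jumps is negative at zero. Assumption (A3) holds, for example, if $m$ is concave with $m'(\infty)<\alpha$.

We record three standard facts. First, $\Lambda_t=\int_0^t\int\kappa(0,y)\tilde N(ds,dy)$ is an integrable L\'evy martingale. Once it is split off, (\ref{eq:sde}) has Lipschitz coefficients, and so it has a unique solution on $\R$ \cite[Chapter V]{Protter}. The term $\Lambda$ cancels in the difference of two solutions. Doob's and Gronwall's inequalities therefore give
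\begin{equation}\label{eq:stab}
\E\Big[\sup_{s\le t}|X_s-X'_s|^2\Big]\le C_t\big(|x-x'|^2+\varepsilon^2\big)\qquad\text{if }|Z-Z'|\le\varepsilon.
\end{equation}
Second, $N$ does not charge predictable times, so $X$ cannot jump upward at a time at which it first approaches zero from above. Thus, almost surely,
\begin{equation}\label{eq:away}
\inf_{s\le t}X_s>0\qquad\text{for all }t<\tau.
\end{equation}
Third, integration by parts gives, for a local martingale $H$ starting from zero,
\begin{equation}\label{eq:parts}
\int_{[0,t]}e^{-\alpha s}dZ_s+e^{-\alpha t}X_t=x+\int_0^te^{-\alpha s}\theta(X_s)ds+H_t.
\end{equation}
If $\theta\le0$ on $[0,\infty)$, then (\ref{eq:parts}) shows that $V(x)=x$ and that paying everything at once is optimal. From now on we assume that $\theta(x^*)>0$.

\subsection{Construction of a Candidate Solution}

The true yield after ruin is zero, whereas $\theta(0)=m(0)$ may be positive. To keep the yield continuous in that case, we prolong the path. Let $\check X$ agree with $X^0$ up to $\tau^0$, then move down at unit speed until it reaches $-1$, and stay there.

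\begin{lemma}\label{lem:feller}
Under (A1) and (A2), the absorbed process $X^0_{\cdot\wedge\tau^0}$ is a conservative Feller process that satisfies (M). If $m(0)>0$, so is the process $\check X$ on $[-1,\infty)$.
\end{lemma}

\begin{proof}
There are no negative jumps since $\kappa\ge0$. The difference $D$ of two solutions driven by the same noise satisfies $dD_t=D_{t-}dU_t$. Here $U$ is the semimartingale built from the difference quotients of the coefficients, and its jumps are at least $-1$ by (A1). So $D$ does not change sign. The absorbed and prolonged paths inherit this ordering, which proves monotonicity.

Let $x_n\to x$. By (\ref{eq:stab}), the solutions converge locally uniformly, almost surely along a subsequence. Under the second alternative in (A2), zero is already absorbing. Under the first, the limiting path is bounded away from zero before $\tau^0$ in the sense of (\ref{eq:away}), and it takes negative values immediately afterwards. Hence the ruin times converge. In both cases the absorbed paths converge at each fixed time, and in the first case so do the prolonged paths. Thus the semigroups preserve continuity.

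Finally, let $\phi(x)=1/(1+x)$ for $x\ge0$. With $k=\kappa(x,y)/(1+x)$ we have
\[
\phi(x+\kappa)-\phi(x)-\kappa\phi'(x)=\phi(x)\frac{k^2}{1+k}\le\phi(x)(k\wedge k^2).
\]
By (A1), the integral of $k\wedge k^2$ against $\nu$ is bounded uniformly in $x\ge0$, and $m$ and $\sigma$ grow at most linearly. It\^o's formula gives $\E^x[\phi(X^0_{t\wedge\tau^0})]\le e^{Ct}\phi(x)$, which tends to zero as $x\to\infty$. So the semigroups preserve $C_0$. Strong continuity then follows from the right-continuity of the paths.
\end{proof}

For $x\ge0$ define
\begin{gather}
F_b(x)\triangleq\sup_{\zeta\le\tau^0}\E^x\left[\int_0^\zeta e^{-\alpha t}\theta(X^0_t\wedge b)dt\right],\qquad b^*\triangleq\inf\{b\ge x^*:\alpha F_b(b)\ge\theta(b)\},\label{eq:cand}\\
F\triangleq F_{b^*},\qquad\ell\triangleq\sup\{x\ge0:F(x)=0\}.\notag
\end{gather}

\begin{lemma}\label{lem:cand}
Assume (A1)--(A3) and $\theta(x^*)>0$. Then $0\le\ell<b^*<\infty$, and $\ell=0$ if $m(0)>0$. The function $F$ is continuous and nondecreasing, vanishes on $[0,\ell]$, and is constant on $[b^*,\infty)$. The process $M^{F,\theta_{b^*}}$ is a supermartingale up to $\tau^0$ and a martingale up to $T_\ell^-$.
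\end{lemma}

\begin{proof}
Let $z$ be the first zero of $\theta$ after $x^*$. Since $F_z\ge0$, we have $b^*\le z$. We may therefore replace $\theta$ by the bounded single-peaked yield $\theta_z$.

Suppose that $m(0)\le0$. Then nothing is gained by continuing after ruin, so $F_b$ is the function (\ref{eq:Fb}) for the absorbed process. Proposition~\ref{prop:exit} and (OS) apply. Here $x^*>0$, and $F(x^*)>0$ by (\ref{eq:small}). Hence $\ell<x^*\le b^*$.

Suppose that $m(0)>0$. For $b\in[x^*,z]$ we have $\theta_b\ge0$, so $\zeta=\tau^0$ is optimal in (\ref{eq:cand}). Extend the yield to $[-1,0]$ by $\theta(x)=m(0)+cx$, where $c>0$ is chosen so that
\begin{equation}\label{eq:ext}
\int_0^\infty e^{-\alpha t}\big(m(0)-c(t\wedge1)\big)dt=0.
\end{equation}
The extended yield is continuous and single-peaked. By (\ref{eq:ext}), $F_b=R_\alpha\theta_b$ on $[0,\infty)$, where $R_\alpha$ is the resolvent of $\check X$. Corollary~\ref{cor:barrier} applies to $\check X$, and $M^{F,\theta_{b^*}}$ is a martingale up to $\tau^0$. The identity $\alpha F(b^*)=\theta(b^*)$ excludes $b^*=0$. Since the yield is positive near zero, $F>0$ on $(0,\infty)$, and so $\ell=0$.
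\end{proof}

\subsection{Verification of Optimality}

Reflection at $b$ is the solution $(Y,Z)$ of (\ref{eq:sde}) with
\begin{equation}\label{eq:reflect}
Z_t=\sup_{s\le t}(\Xi_s-b)^+,\qquad\Xi\triangleq Y+Z.
\end{equation}
It exists and is unique, because the map $\Xi\mapsto Z$ is Lipschitz in the uniform norm \cite[Chapter V]{Protter}. It pays any overshoot of $b$ as a lump sum, and otherwise pays just enough to keep $Y\le b$.

\begin{theorem}\label{thm:sde}
Assume (A1)--(A3) and $\theta(x^*)>0$. Then $V(x)=x+F(x)$ for all $x\ge0$. If $x\le\ell$, it is optimal to pay $x$ at once. If $x>\ell$, it is optimal to reflect at $b^*$ until the value of the company first falls to $\ell$, and then to pay out what remains.
\end{theorem}

\begin{proof}
Let $Z$ be any dividend policy and let $\rho\le\tau$ be a stopping time. The process $Z^\varepsilon=\varepsilon\lfloor Z/\varepsilon\rfloor$ moves only by jumps, and has finitely many of them in bounded time intervals. Let $X^\varepsilon$ be the corresponding solution and $\tau^\varepsilon$ its ruin time. Cut the last harvest, if necessary, so that it ends at zero. Lemma~\ref{lem:ver}, applied to the Feller process used in Lemma~\ref{lem:cand}, and the inequality $F\ge0$ give
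\[
F(x)\ge\E^x\left[\int_0^{\rho\wedge\tau^\varepsilon}e^{-\alpha s}\theta_{b^*}(X^\varepsilon_s)ds\right].
\]
By (\ref{eq:stab}), $X^\varepsilon\to X$ locally uniformly, almost surely along a sequence $\varepsilon\downarrow0$. Then $\liminf\tau^\varepsilon\ge\tau$ by (\ref{eq:away}). Bounded convergence gives
\[
F(x)\ge\E^x\left[\int_0^{\rho}e^{-\alpha s}\theta_{b^*}(X_s)ds\right].
\]
Take $\rho=\tau\wedge\rho_n$, where the bounded stopping times $\rho_n\uparrow\infty$ localize $H$. Since $\theta\le\theta_{b^*}$ and $X_\rho\ge0$, (\ref{eq:parts}) shows that the expected discounted dividends over $[0,\rho]$ are at most $x+F(x)$. By monotone convergence, $V(x)\le x+F(x)$.

This bound is attained for $x\le\ell$. Let $x>\ell$, let $Y$ be the process reflected at $b^*$, and put $\zeta_\delta=\inf\{t\ge0:Y_t\le\ell+\delta\}$ and $\zeta=\zeta_0$. Let $(Y^\varepsilon,Z^\varepsilon)$ now denote the $(b^*,b^*+\varepsilon)$ policy, and let $\Xi^\varepsilon=Y^\varepsilon+Z^\varepsilon$. We have $Y^\varepsilon<b^*+\varepsilon$ at all times, and $Z^\varepsilon=\Xi^\varepsilon-b^*$ at each harvest. Hence
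\[
0\le\sup_{s\le t}(\Xi_s^\varepsilon-b^*)^+-Z^\varepsilon_t\le\varepsilon.
\]
Comparing with (\ref{eq:reflect}), the argument for (\ref{eq:stab}) shows that $Y^\varepsilon\to Y$ locally uniformly in probability.

Fix $0<\delta<(x\wedge b^*)-\ell$. Let $\rho^\varepsilon$ be the minimum of $t\wedge\zeta_\delta$ and the first time at which $Y^\varepsilon\le\ell$. Harvests do not change $F(Y^\varepsilon)$, so the equality case of Lemma~\ref{lem:ver} gives
\[
F(x)=\E^x\left[\int_0^{\rho^\varepsilon}e^{-\alpha s}\theta_{b^*}(Y^\varepsilon_s)ds+e^{-\alpha\rho^\varepsilon}F(Y^\varepsilon_{\rho^\varepsilon})\right].
\]
After time zero $Y$ has no negative jumps, so $Y\ge\ell+\delta$ on $[0,\zeta_\delta]$. Thus $\rho^\varepsilon=t\wedge\zeta_\delta$ with probability tending to one. Let $\varepsilon\downarrow0$, then $t\to\infty$, and then $\delta\downarrow0$. We have $\zeta_\delta\uparrow\zeta$ as in (\ref{eq:away}), and $F(\ell+\delta)\to0$. Since $Y\le b^*$, we obtain
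\[
F(x)=\E^x\left[\int_0^\zeta e^{-\alpha s}\theta(Y_s)ds\right].
\]
The process $Y$ is bounded up to $\zeta$. So $H$, stopped at $\zeta$, is the sum of an $L^2$-bounded martingale and the stopped, uniformly integrable martingale $\int e^{-\alpha s}d\Lambda_s$. Take expectations in (\ref{eq:parts}) at $t\wedge\zeta$ and let $t\to\infty$. The dividends, including the final payment $Y_\zeta=\ell$, are worth $x+F(x)$.
\end{proof}

\begin{remark}\rm
Suppose that $m>0$ and $\sigma>0$ are constant and that $\kappa(x,y)=y>0$. Let $W^{(\alpha)}$ be the scale function of $-X^0$, and let $\Phi$ be the positive root of $\Psi(s)=\alpha$, where $\Psi(s)=\log\E^0[e^{-sX^0_1}]$. Then $\E^b[e^{-\alpha\tau^0}]=e^{-\Phi b}$. Started at $b$, the process killed at $\tau^0$ has resolvent density $e^{-\Phi b}W^{(\alpha)}(y)$ on $(0,b)$ \cite[Chapter 8]{Kyprianou}. The equation $\alpha F_b(b)=\theta(b)$ becomes
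\begin{equation}\label{eq:levy}
b+\alpha\int_0^b(b-y)W^{(\alpha)}(y)dy=\frac m\alpha,
\end{equation}
which is the equation of \cite{BKY1}.

This also explains the hump shapes found numerically in \cite{BE}. Let $\nu=\lambda Q$ for a probability measure $Q$ of finite mean, let $m=\mu+\lambda\int y\,Q(dy)$, and put $b^*=0$ when $m\le0$. Fix a negative $\mu_0\le\mu$, and set $\Psi_0(s)=\sigma^2s^2/2-\mu_0s$ and $q(s)=\int_0^\infty e^{-sy}Q(y,\infty)dy$. For large $s$, the Laplace transform of $W^{(\alpha)}$ is
\[
\frac1{\Psi(s)-\alpha}=\sum_{n\ge0}\frac{\big((\mu-\mu_0)s+\lambda sq(s)+\alpha\big)^n}{\Psi_0(s)^{n+1}}.
\]
Each of $q$, $1/\Psi_0$ and $s/\Psi_0$ is the transform of a nonnegative function. So the left side of (\ref{eq:levy}) is a power series in $\mu-\mu_0$ and $\lambda$ with nonnegative coefficients, and it is convex in each of them. The right side is affine. The inequality $b^*>b$ holds exactly when the left side is smaller than the right. Hence $b^*$ is quasi-concave in $\mu$, and also in $\lambda$.
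\end{remark}

\section{Concluding Remarks}

Upward jumps entered the venture capital model as a description of technological breakthroughs. Theorem~\ref{thm:main} shows that, together with monotonicity, this restriction is exactly what keeps threshold harvesting optimal for all single-peaked yields. Within this class the volatility and the jumps affect the position of the thresholds, but not the form of the policy.

The requirement that the semigroup preserve $C_0$ cannot be dropped from the converse. Take a process that satisfies (M) and is absorbed at zero, and let it fall to zero from any state at a constant rate. This has the same effect as raising the discount rate, so threshold policies remain optimal although there are negative jumps.

Our results allow exit only when there is no fixed cost, and in the dividend problem only at the current value of the company. They do not cover a public offering at a premium, with payoff $rx$ for $r>1$ as in the first problem of \cite{BE}. The chance of jumping into the offering region then adds to the yield, and the sum need not be single-peaked.

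\end{document}
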